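# The Limits of Learning to Forgive

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2006) argues that patient players who learn by hypothesis testing, and revise their hypotheses conservatively, nearly always play efficient, forgiving equilibria. We determine what such learning can select when tests and revisions make no use of payoffs and players choose at random among approximate best responses. Take a class of finite $n$-player games that is compact after normalization, each with a strictly individually rational payoff vector. Patient players with long memories can be led arbitrarily close to a continuous solution if and only if it is feasible, individually rational, and invariant to positive affine transformations of utility. The Nash bargaining solution qualifies. So does mutual defection in the Prisoner's Dilemma, even for arbitrarily conservative players, so efficiency does not follow from Norman's assumptions. For two players and solutions strictly above the pure minmax, sufficiency also holds with arbitrary fixed smoothed best responses. *Journal of Economic Literature* Classification: C72; C73; C12.

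*Key Words:* Repeated games; Hypothesis testing; Equilibrium selection; Implementation.

> "'Tis with our judgments as our watches, none
> Go just alike, yet each believes his own."
> Alexander Pope, *An Essay on Criticism* (1711)

## 1 Introduction

Suppose that two statisticians repeatedly play the Prisoner's Dilemma:

| | $C$ | $D$ |
|---|---|---|
| $C$ | 2, 2 | 0, 3 |
| $D$ | 3, 0 | 1, 1 |

Each holds a model of the other, responds almost optimally, and replaces the model when it fails a test. Foster and Young (2003) show that such players are usually near an equilibrium of the repeated game. Norman (2006) asks which one. He argues that if they are patient, and *conservative* in that a new model is usually close to the old one, they spend almost all their time near efficient equilibria that forgive mistakes.

This argument is unusual in that nobody seeks efficiency. The assumptions on tests and revisions never mention payoffs, and nobody abandons a model because he is doing badly. We call tests and revisions that ignore payoffs *payoff-blind*. How much selection can they achieve?

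We first show that conservatism does not deliver efficiency. Suppose, as Norman permits, that a player picks a fresh approximate best response whenever he changes his model. There are then powerful payoff-blind tests under which our two players almost always defect. This holds at every discount factor and memory, and for arbitrarily conservative revisions (Proposition 2).

Our main result gives the exact reach of the approach under the same assumption on responses. A solution assigns a payoff vector to every game in a class, which we take to be compact after normalization and to admit strictly individually rational payoffs. For any number of patient players with long memories, payoff-blind learning can approximately select a continuous solution if and only if it is feasible, individually rational, and independent of the origins and units of utility (Theorem 1). One family of tests serves the whole class of games. So Norman's conclusion can be recovered with suitable tests, extended to $n$ players, and sharpened to the Nash bargaining solution. Solutions that depend on interpersonal comparisons of utility are out of reach.

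For two players and solutions strictly above the pure minmax, the positive part also holds in Foster and Young's original model. It then allows arbitrary smoothed best response functions, and arbitrarily sharp responses at a fixed high discount factor (Theorem 2).

## 2 Equilibrium Selection by Learning

The closest rules known to select efficient equilibria put payoffs into the decision to experiment. Pradelski and Young (2012) do this for one-shot games. Jindani (2022) does it for two-player repeated games, obtaining the Kalai–Smorodinsky and maxmin solutions. Yang and Wu (2025) and Wang and Wu (2026) treat any number of hypothesis testers, in normal-form and Markov games respectively. Their players explore less when their utility is high, which selects equilibria maximizing the lowest transformed utility. We remove this channel and characterize the continuous solutions that remain available.

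Bergin and Lipman (1996) show that, in a given game, state-dependent mutation rates can select any invariant distribution of an evolutionary process. Our Lemma 1 is in their spirit, with false rejections in place of mutations. Two further problems arise here. The selection must survive as revisions become arbitrarily local, and the error rates must be chosen without knowing the game.

We solve the second problem with equilibria that reveal the players' preferences. The underlying idea, that a small perturbation of the desired lottery can elicit preferences, comes from virtual implementation (Matsushima 1988, Abreu and Sen 1991). Here no planner supplies a mechanism, so the strategies must contain one. Bounded-memory Folk Theorems are due to Mailath and Olszewski (2011) and Barlo, Carmona, and Sabourian (2016), and we borrow from that literature the use of action sequences as markers. Since we need the revealing property, we construct our equilibria directly.

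## 3 Payoff-Blind Hypothesis Testing

There are $n\ge2$ players with finite action sets $X_i$, $|X_i|\ge2$, and payoffs $u_i\in\mathbb R^X$, where $X=\prod_iX_i$. Actions are public and the common discount factor is $\rho<1$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Distances are in the maximum norm unless stated otherwise.

A *response* of memory $m$ is a map $a_i:X^m\to\Delta(X_i)$. A *model* $b_i\in\mathcal B_i$ lists a response for each opponent. Player $i$'s *null hypothesis* $(a_i,b_i)$ is thus a full profile. Let $U_i(a\mid h)$ be his normalized discounted payoff under the profile $a$ after $h\in X^m$. His *loss* is the continuous function

$$\ell_i(a)=\max_{h,\,a_i'}\big[U_i(a_i',a_{-i}\mid h)-U_i(a\mid h)\big].$$

Allowing deviations of unbounded memory would not change it, since $i$ faces a finite Markov decision problem. Profiles with no losses are subgame perfect.

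Fix $\sigma_i>0$ for each player. We consider two ways of responding to a new model.

- *Fixed responses* (Foster and Young). Player $i$ adopts $A_i(b_i)$. The smoothed best response function $A_i$ is continuous, completely mixed, and has loss at most $\sigma_i$.
- *Free responses.* Player $i$ draws uniformly from the set $\mathcal A_i(b_i)$ of responses with loss below $\sigma_i$ and all probabilities above $\eta>0$.

Free responses are an instance of Norman's modification, under which a different smoothed best response function may be used after each revision.[1] For small $\eta$, the set $\mathcal A_i(b_i)$ contains a ball whose radius does not depend on $b_i$. To see this, mix an optimal response with a little uniform noise and use uniform continuity of $\ell_i$. We always take $\eta$ this small. Under either rule all probabilities have a positive lower bound, and we take the test tolerance $\tau$ below it.

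A player who is not testing starts a test with probability $1/s$ in each period. The test lasts $s$ periods. If it rejects, he adopts a new model and response; otherwise he keeps both.

Tests are *powerful* if for each $m$ and $\tau$ there are $C,r,c>0$ with the following property for all $s$. Suppose the response profile $a$ has all probabilities at least $\tau$ and is unchanged during $i$'s test. Then, whatever the earlier history,

- $i$ rejects with probability at most $Ce^{-rs}$ if $\|b_i-a_{-i}\|\le c$;
- $i$ accepts with probability at most $Ce^{-rs}$ if $\|b_i-a_{-i}\|>\tau$.

A revision rule is *flexible* if it gives every $\delta$-ball of models probability at least $f(\delta)>0$, whatever the history and $s$.

**Definition 1** *Tests and revision rules are* payoff-blind *if they depend only on $m$, $\tau$, $s$, the player's own null hypothesis, and the history of play.*

In particular they do not depend on $u_i$, or on $\sigma_i$, which is measured in units of utility. A property holds *at least $1-\epsilon$ of the time* if, from every initial state, the lower limit of the fraction of periods in which it holds is almost surely at least $1-\epsilon$.

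[1] Every member of $\mathcal A_i(b_i)$ is the value at $b_i$ of some such function. The completely mixed responses with loss below $\sigma_i$ form an open set. It is path-connected, because policy improvement leads to the convex set of optimal responses without raising the loss, and the resulting paths can be perturbed into the interior. A function with loss at most $\sigma_i/2$ can be deformed along such a path in a small neighborhood of $(b_i,u_i)$.

## 4 Conservatism and Selection

Norman calls revision conservative if the new model is within $\lambda$ of the old one with probability at least $1-\Lambda$. A natural example is the *random walk* $RW(\lambda,\Lambda)$, with $\lambda>0$. With probability $\Lambda$ the revision is *global*, and the new model is uniform on $\mathcal B_i$. Otherwise it is *local*, and the new model is the Euclidean projection of $b_i+\lambda\xi$ onto $\mathcal B_i$. Here $\xi$ is uniform on the Euclidean unit ball parallel to $\mathcal B_i$. This rule is payoff-blind, and it is flexible when $\Lambda>0$.

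Call a profile $z$ a *rest point* if $z_i=A_i(z_{-i})$ for all $i$ or, with free responses, if $z_i\in\mathcal A_i(z_{-i})$ for all $i$. An *epoch* consists of a rejection and the following $3s$ periods, and the next epoch opens with the first rejection after that. Given $\delta>0$, an epoch *ends at $z$* if at its close every null is within $\delta$ of $z$ and no test is under way.

**Proposition 1 (Recurrence)** *Fix a game, $m$, $\rho$, the response rules, and a rest point $z$. If responses are fixed, suppose that no $A_i$ is constant. Let tests be powerful, and let $\tau$ and then $\delta$ be sufficiently small.*

*(a) For any flexible revision rule there are $c_0>0$ and $s_0$, depending on the rule only through $f$, such that for $s\ge s_0$ the following holds almost surely. Either there are finitely many epochs, or those that end at $z$ have lower frequency at least $c_0s^{-2n}$.*

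*(b) With free responses there is $\bar\lambda>0$ such that the same holds, with a single $c_0$ and $s_0$, for all $RW(\lambda,\Lambda)$ with $\lambda\le\bar\lambda$ and $0\le\Lambda\le1$.*

All proofs not given in the text are in the appendix. The reason for (b) is that one player's new response usually refutes the others' models. All players therefore revise at comparable rates, and their models wander throughout the model space. Smaller steps slow this wandering without confining it.

Each rest point is thus entered in at least a polynomial fraction of epochs, while a stay can last exponentially long. This lets the tests decide the outcome. Given an open set $Z$ of profiles, the *$Z$-tests* check every null against observed frequencies. A null outside $Z$ is also rejected if the sample opens with a long run of identical action profiles. The appendix gives the thresholds, which depend only on $m$, $\tau$ and $s$. Call a state *settled* if every null lies in $Z$ and every model is within $\tau$ of the truth.

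**Lemma 1** *The $Z$-tests are powerful. Suppose that $Z$ contains a rest point as in Proposition 1, and let $\epsilon>0$. For small $\tau$, any flexible revision rule, and large $s$, the state is settled at least $1-\epsilon$ of the time. With free responses there is $\bar\lambda>0$ such that one threshold for $s$ serves all $RW(\lambda,\Lambda)$ with $\lambda\le\bar\lambda$.*

### 4.1 Example: Prisoner's Dilemma

Let the players of the Introduction favor simple hypotheses. Specifically, let $Z$ consist of the profiles in which each player's probability of cooperating varies by less than $\epsilon/4$ across histories. The resulting tests are payoff-blind and treat $C$ and $D$ symmetrically.

**Proposition 2** *Let $\epsilon\in(0,1)$, and use these tests with free responses. Take any $\rho<1$, any $m$, and any $\sigma_i\le\epsilon/4$, and let $\eta$ and then $\tau$ be small. There are $s_0$ and $\bar\lambda>0$ such that, for all $s\ge s_0$ and all $RW(\lambda,\Lambda)$ with $\lambda\le\bar\lambda$, the following holds at least $1-\epsilon$ of the time: each response cooperates with probability below $\epsilon$ after every history.*

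**Proof.** A player's stage payoff is 1, plus 2 if his opponent cooperates, minus 1 if he cooperates himself. The profile in which both always cooperate with probability $\min_i\sigma_i/2$ is therefore a rest point in $Z$, and Lemma 1 applies.

In a settled state, player $i$ believes that permanent defection would lower his opponent's discounted frequency of cooperation by less than $\epsilon/4$. So under his null, his own discounted frequency of cooperation is below $\sigma_i+\epsilon/2\le3\epsilon/4$. His probabilities vary by less than $\epsilon/4$, so all are below $\epsilon$. ∎

Every profile within $\epsilon$ of such responses pays each player at most $1+4\epsilon$ after every history. Yet $(2,2)$ is an equilibrium payoff when $\rho\ge1/2$. The process meets the hypotheses of both of Norman's theorems, with conservatism chosen last, and almost never comes near the Pareto frontier.[2]

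[2] Norman's formal statements assert only that some efficiency tolerance $\theta>0$ exists. We contradict the claim made in his abstract and conclusion, that play is nearly efficient. His proof sets aside escapes through a succession of local revisions (his footnote 5). Proposition 1(b), which holds even for $\Lambda=0$, shows that these cannot be neglected.

### 4.2 General Case

Fix the action sets. Let $\underline v_i(u)$ be $i$'s minmax payoff against independent mixed actions. A payoff vector $v$ is *individually rational* if $v_i\ge\underline v_i(u)$ for all $i$, and strictly so if all the inequalities are strict.

Let $\varsigma(u_i)$ be the Euclidean norm of $u_i$ after subtracting its mean. A game is *normalized* if every $u_i$ has mean zero and norm one. A *domain* is a set $\mathcal G$ of games such that:

- each game has a feasible, strictly individually rational payoff vector;
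- $\mathcal G$ is closed under separate positive affine transformations of the $u_i$;
- its normalized members form a compact set $\mathcal G_0$.

For example, one may take all games in which, after normalization, everyone can simultaneously receive at least $10^{-6}$ more than his minmax.

A *solution* is a map $F:\mathcal G\to\mathbb R^n$. It is *invariant* if replacing each $u_i$ by $\alpha_iu_i+\alpha_i'$, with $\alpha_i>0$, replaces each $F_i$ by $\alpha_iF_i+\alpha_i'$.

**Definition 2** *Play in $u$ is* $\epsilon$-close to $F$ *if, at least $1-\epsilon$ of the time, the response profile $a$ satisfies*

$$\ell_i(a)\le\epsilon\,\varsigma(u_i)\quad\text{and}\quad|U_i(a\mid h)-F_i(u)|\le\epsilon\,\varsigma(u_i)\qquad\text{for all }i,h.$$

*$F$ is* selectable *if for every $\epsilon>0$ there are payoff-blind powerful tests and a payoff-blind flexible revision rule with the following property. In every $u\in\mathcal G$, with free responses, play is $\epsilon$-close to $F$ whenever the $\sigma_i$ are small, $m$ is large, $\rho$ is near one, $\eta$ is small, $\tau$ is small and $s$ is large. Each threshold may depend on $u$ and on the parameters listed before it.*

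**Theorem 1 (Characterization)** *A continuous solution on a domain is selectable if and only if it is feasible, individually rational and invariant.*

*In that case the tests can be chosen to work with every flexible revision rule. They also work with all $RW(\lambda,\Lambda)$ such that $\lambda\le\bar\lambda$, where $\bar\lambda>0$ does not depend on $s$ and the threshold for $s$ does not depend on $(\lambda,\Lambda)$.*

Consider the Nash bargaining solution with disagreement point $\underline v(u)$. It is invariant, and it is continuous on any domain by the maximum theorem. Hence it is selectable. Continuation payoffs are then nearly efficient after *every* history, so any sequence of mistakes is forgiven. The maxmin solution is not selectable, even on the affine transforms of our Prisoner's Dilemma.

Memory is essential. With memoryless hypotheses, adding to $u_i$ a function of the opponents' actions leaves the process unchanged, although it can reverse the Pareto ranking of equilibria. With memory, a player can influence his opponents' actions, so his choices reveal how he values them.

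The proof exploits this. For each game $u$ we build a profile that repeats a long block of play, with payoffs near $F(u)$. Early in each block, each player may switch to any of several alternatives, which shift the outcome in all directions along his indifference hyperplane. If he is content to decline them all, his actual indifference hyperplane must be close to that one. The profile is therefore an approximate equilibrium only in games close to $u$, up to affine transformations. The tests can favor all these profiles at once, because those built for distant games are not rest points.

Theorem 1 chooses patience after the $\sigma_i$, so it tolerates costly punishments of bounded length. It also uses free responses. The next result dispenses with both features when one action profile punishes everybody.

**Theorem 2 (Fixed responses)** *Let $F$ be a continuous, feasible and invariant solution on a domain. Suppose that for each $u\in\mathcal G$ there is $p\in X$ with*

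$$F_i(u)>\max_{x_i}u_i(x_i,p_{-i})\qquad\text{for all }i.$$

*For every $\epsilon>0$ there are payoff-blind powerful tests with the following property. Take any $u\in\mathcal G$, and let $m$ be large, $\rho$ near one and the $\sigma_i$ small, in that order. Then, for any smoothed best response functions and any flexible revision rule, play is $\epsilon$-close to $F$ when $\tau$ is small and then $s$ is large.*

With two players, the displayed condition says exactly that $F$ strictly exceeds the pure minmax payoffs.

## 5 Conclusion

Payoff-blind hypothesis testing can teach patient players to forgive, but conservatism does not ensure that it will. With free responses, suitable tests select any continuous, feasible, individually rational and invariant solution on a domain, and no other continuous solution can be selected. A prediction of efficiency therefore needs assumptions beyond power, flexibility and conservatism.

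The tests in Theorems 1 and 2 are tailored to the solution, and we claim neither realism nor speed for them. We have not determined what conventional tests select. Nor have we shown that the bounds are uniform in conservatism when responses are fixed.

## Appendix

We repeatedly use the strong law for martingale differences with bounded variances. It lets us replace long-run averages by averages of conditional means.

**Proof of Proposition 1.** A *constant* is a positive number that does not depend on $s$ or the history, nor in (b) on $(\lambda,\Lambda)$. Take $\delta\le\tau$, and take $s\ge2$ so large that $nCe^{-rs}\le1/2$.

With free responses, take $\tau$ so small that a new response is more than $2\tau$ from any $n$ given points with probability at least $1/2$. This is possible because the volume of $\mathcal A_i(b_i)$ is bounded below. Take $\delta$ so small that $a_i\in\mathcal A_i(b_i)$ whenever $(a_i,b_i)$ is within $\delta$ of $z$.

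Number the periods of an epoch $1,\dots,3s$, and let $j$ be a player whose rejection opens it. Each player revises at most four times in an epoch. Let test starts be governed by independent coins, one per player and period. Any prescribed pattern of coins in an epoch with at most $2n$ starts has probability at least $4^{-3n}s^{-2n}$. If nobody starts in periods $1,\dots,s$, all earlier tests have finished by period $s$.

**Step 1: flexible rules.** At any revision, the new null is within $\delta$ of $z$ with at least constant probability. Also, with at least constant probability,

$(*)$ $j$'s new model is more than $2\tau$ from $z_{-j}$, and his new response is more than $\tau$ from each opponent's old model of him.

For free responses this is immediate. For fixed responses, $A_j$ has infinite range, so there are $n$ models other than $z_{-j}$ with distinct responses. For small $\tau$ these models are more than $3\tau$ from $z_{-j}$, and their responses are more than $4\tau$ apart. One of the responses is then more than $2\tau$ from all $n-1$ opponents' models of $j$. A ball of constant radius around the corresponding model satisfies $(*)$.

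Now consider the following events.

1. The opening revision satisfies $(*)$.
2. All players but $j$ start tests in period $s+1$, player $j$ starts one in period $2s+1$, and no other test starts.
3. In period $2s$, all opponents of $j$ who have not yet revised reject. In period $3s$, player $j$ rejects.
4. Every revision other than $j$'s opening one yields a null within $\delta$ of $z$.

Given the earlier requirements, each required rejection concerns a model that is wrong by more than $\tau$, with responses unchanged during the test. So these events have joint probability at least a constant times $s^{-2n}$. They make the epoch end at $z$, which proves (a).

For any $\Lambda_0>0$, the rules with $\Lambda\ge\Lambda_0$ share a function $f$. It remains to prove (b) for $\Lambda\le\Lambda_0$, with $\Lambda_0\le1/2$ chosen below.

**Step 2: everybody revises.** Given the past, each player $i$ revises during an epoch with probability at least $c_1=4^{-3n}/8$. This is clear for $i=j$. For $i\ne j$, the new response of $j$ is more than $\tau$ from $i$'s old model of him with probability at least $1/2$. With probability at least $4^{-3n}/2$, nobody starts a test in the first $s$ periods, $i$ starts one in the next $s$, and nobody else starts one in the epoch. Then either $i$ has already revised, or that test rejects with probability at least $1/2$.

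**Step 3: a barrier function.** We use the Gaussian barrier familiar from Hopf's maximum principle. Put

$$\phi_i(b_i)=e^{-K|b_i-z_{-i}|^2},\qquad\Phi=\prod_i\phi_i,\qquad\vartheta=K\lambda^2+\Lambda,\qquad J=\frac{4(8n+2)}{c_1}.$$

Let $\Gamma_i(b_i)=\mathrm E\,\phi_i(b_i')/\phi_i(b_i)-1$, where $b_i'$ is the revised model. We claim that for a large constant $K$, and $K\lambda^2\le1/2$,

$$\Gamma_i\ge-\vartheta\ \text{ everywhere},\qquad\Gamma_i\ge J\vartheta\ \text{ if }|b_i-z_{-i}|\ge\delta/2.\tag{1}$$

Write $v=b_i-z_{-i}$, and let $M$ bound the dimensions of the model spaces. Projection does not increase the distance to $z_{-i}$, the law of $\xi$ is symmetric, and $\mathrm E(\xi\cdot v)^2\ge|v|^2/(M+2)$. For a local revision the expected ratio $\phi_i(b_i')/\phi_i(b_i)$ is therefore at least

$$e^{-K\lambda^2}\,\mathrm E\cosh(2K\lambda\,\xi\cdot v)\ \ge\ 1-K\lambda^2+\frac{K^2\lambda^2|v|^2}{M+2}.$$

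For a global revision it is nonnegative. If $|v|\ge\delta/2$, it is at least $f_0e^{3K\delta^2/16}$, where $f_0>0$ bounds below the chance of landing within Euclidean distance $\delta/4$ of $z_{-i}$. So for large $K$ and $|v|\ge\delta/2$, the two ratios are at least $1+2JK\lambda^2$ and $1+J$. Since $\Lambda\le1/2$, this gives (1).

**Step 4: the models return.** Let $\phi_0=\min\Phi>0$. Choose $\Lambda_0$ so that $4n\Lambda_0\le c_1/2$ and $16n^2\Lambda_0\le\phi_0$. Choose $\bar\lambda\le\delta/16$ so that $K\bar\lambda^2\le1/2$ and $4n$ local revisions change $\Phi$ by a factor of at most two.

Call an epoch *near* if $|b_i-z_{-i}|<3\delta/4$ for all $i$ just before its opening revisions. Let $\Phi_k$ be the value of $\Phi$ at that moment in epoch $k$. Treat simultaneous revisions one at a time. The conditional mean of the change in $\Phi$ over the epoch equals that of $\sum\Phi\,\Gamma_i$. The sum runs over the epoch's revisions, with each term evaluated for the reviser just before he revises. By (1), this mean is always at least $-4n\vartheta$.

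Suppose the epoch is not near, because of player $i$. The probability that it contains a global revision is at most $4n\Lambda$, and in that case the sum is at least $-4n\vartheta$. Otherwise $|b_i-z_{-i}|\ge\delta/2$ throughout. Each revision by $i$ then contributes at least $J\vartheta\Phi_k/2$, and each other revision at least $-2\vartheta\Phi_k$. By Step 2 the mean is at least

$$\vartheta\Big[\Phi_k\Big(\frac J2(c_1-4n\Lambda)-8n\Big)-16n^2\Lambda\Big]\ \ge\ \vartheta\phi_0.$$

Models do not change between epochs and $\Phi$ is bounded, so these conditional means average to zero. Near epochs therefore have lower frequency at least $\phi_0/(\phi_0+4n)$. The factor $\vartheta$ has cancelled, so this is a constant.

**Step 5: the responses return.** In a near epoch, consider the following events.

1. All revisions are local, so every model stays within $\delta$ of the corresponding $z_{-i}$.
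2. Player $j$'s opening response is more than $2\tau$ from $z_j$.
3. His opponents all start tests in period $s+1$, reject, and adopt responses more than $2\tau$ from their components of $z$.
4. All players start tests in period $2s+1$, reject, and adopt responses within $\delta$ of their components of $z$.
5. No other test starts.

Again every required rejection concerns a model that is wrong by more than $\tau$. The joint probability is at least a constant times $s^{-2n}$, and the epoch ends at $z$. With Step 4, this proves (b). ∎

**Proof of Lemma 1.** We first specify the tests. Let $N(h)$ count the periods of $i$'s test that are preceded by $h\in X^m$. Let $N(h,x_j)$ count those among them in which $j$ plays $x_j$. Put $q=\tau^{nm}/(4(m+1))$. The *frequency test* rejects if

$$|N(h,x_j)-N(h)\,b_{ij}(x_j\mid h)|>\tau qs/2\qquad\text{for some }h,\ j\ne i,\ x_j.$$

Any $m$ consecutive periods spell out $h$ with conditional probability at least $\tau^{nm}$. Apply Azuma's inequality to disjoint stretches of $m+1$ periods, and to the martingales below. It gives $C_1$ and $r_1\in(0,1]$, depending only on $m$ and $\tau$, such that with probability at least $1-C_1e^{-r_1s}$,

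$$N(h)\ge qs\quad\text{and}\quad|N(h,x_j)-N(h)\,a_j(x_j\mid h)|\le\tau qs/4\qquad\text{for all }h,j,x_j.$$

On this event the frequency test accepts if $\|b_i-a_{-i}\|\le c:=\tau q/4$, and rejects if $\|b_i-a_{-i}\|>\tau$.

A null outside $Z$ is also rejected if the first $\lfloor r_1s/(2n\log(1/\tau))\rfloor$ profiles in the sample are identical. Each profile has conditional probability between $\tau^n$ and $1-\tau$. So this event has probability at least $\alpha=e^{-r_1s/2}$, but is still exponentially unlikely. Hence the $Z$-tests are powerful.

Nulls are constant in the gap between two epochs. If the state there is unsettled and $s$ is large, some player rejects each fresh test with probability at least $\alpha$. In any $3s$ periods he starts and completes a test with probability at least $1/2$. The length of the gap is thus dominated by $3s$ times a geometric variable of mean $2/\alpha$. So the number of unsettled periods in an epoch and the following gap has conditional mean at most $9s/\alpha$, and bounded variance. Unsettled gaps are almost surely finite, so if there are finitely many epochs the final state is settled.

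Otherwise, apply Proposition 1 with $\delta$ so small that $2\delta\le c$ and all profiles within $\delta$ of $z$ lie in $Z$. Put $H=\lfloor e^{3r_1s/4}\rfloor$. After an epoch that ends at $z$, the chance of a rejection within $H$ periods is at most $nHC_1e^{-r_1s}$, which is below $1/2$ for large $s$. The upper frequency of unsettled periods is therefore at most

$$\frac{9s/\alpha}{c_0s^{-2n}H/2}.$$

This tends to zero as $s\to\infty$, and it depends on the revision rule only through $c_0$. ∎

**Proof of Theorem 1.**

**Step 1: necessity.** Discounted payoffs are feasible, and each player can obtain $\underline v_i$ against any strategies of his opponents. Letting $\epsilon\to0$ shows that a selectable $F$ is feasible and individually rational.

Let $u_i'=\alpha_iu_i+\alpha_i'$ and $\sigma_i'=\alpha_i\sigma_i$. The sets $\mathcal A_i(b_i)$ are the same for $(u,\sigma)$ and $(u',\sigma')$, so a payoff-blind rule generates the same process in both cases. Choose $\sigma,m,\rho,\eta,\tau,s$ in turn to meet the thresholds of both games. For $\epsilon<1/2$, some profile then satisfies Definition 2 in both. Hence

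$$|F_i(u')-\alpha_iF_i(u)-\alpha_i'|\le2\epsilon\,\varsigma(u_i').$$

Letting $\epsilon\to0$ gives invariance.

For sufficiency, the same observation lets us assume that $u\in\mathcal G_0$, so that $\|u_i\|\le1$. Let $\epsilon\le1$.

**Step 2: the tests.** By compactness there is $e_0\in(0,1]$ such that every $u\in\mathcal G_0$ has a distribution on $X$ paying each player at least $\underline v_i+e_0$. Put weight $\epsilon/32$ on this distribution, weight $\epsilon e_0/128$ on the uniform distribution, and the rest on a distribution yielding $F(u)$. The mixture $\mu$ satisfies

$$u_i\cdot\mu>\underline v_i,\qquad|u_i\cdot\mu-F_i(u)|\le\epsilon/8,\qquad\mu(x)\ge2\kappa\qquad\text{for all }i,x,\tag{2}$$

where $\kappa>0$ does not depend on $u$.

Choose $\gamma\in(0,\epsilon/2]$ so small that $\chi=2\gamma\sqrt{|X|}/\kappa$ has two properties. First, $2\chi\le\epsilon/8$. Second, on $\mathcal G_0$, $\max_i|u_i-u_i'|\le2\chi$ implies $\|F(u)-F(u')\|\le\epsilon/8$.

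Let $\pi(z,h)\in\Delta(X)$ be the expected empirical distribution of play under $z$ in the $m$ periods following $h$. For $u'\in\mathcal G_0$ define

$$\begin{aligned}\operatorname{gain}(z,u')&=\max_{i,\,a_i}\Big[\min_hu_i'\cdot\pi((a_i,z_{-i}),h)-\max_hu_i'\cdot\pi(z,h)\Big],\\ \operatorname{err}(z,u')&=\max_{i,\,h}|u_i'\cdot\pi(z,h)-F_i(u')|.\end{aligned}$$

We use the $Z$-tests for

$$Z=\{z:\text{ for every }u'\in\mathcal G_0,\ \operatorname{gain}(z,u')>\gamma\ \text{ or }\ \operatorname{err}(z,u')<\epsilon/2\}.$$

This set is open, since both functions are continuous and $\mathcal G_0$ is compact. It does not depend on the game being played, or on $\sigma$, $\rho$ or $\eta$. So the tests are payoff-blind.

**Step 3: revealing profiles lie in $Z$.** Fix $u$ and its $\mu$. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^X$ onto the complement of the span of $u_i$ and the constant vectors. Let $D_i$ consist of $-u_i$ and the vectors $\pm\Pi_i\mathbf 1_x$ for $x\in X$. For each $d\in D_i$, we have $u_i\cdot d\le0$, and $\mu+\kappa d$ is a distribution with entries at least $\kappa$.

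Call $z$ *$\beta$-revealing* if the following hold in the $\ell^1$ distance:

- $\pi(z,h)$ is within $\beta$ of $\mu$ for every $h$;
- for each $i$ and $d\in D_i$, some $a_i$ puts $\pi((a_i,z_{-i}),h)$ within $\beta$ of $\mu+\kappa d$ for every $h$.

We claim that such a $z$ lies in $Z$ if $\beta\le\min\{\gamma/2,\epsilon/9\}$.

Suppose that $\operatorname{gain}(z,u')\le\gamma$. Then $\kappa\,u_i'\cdot d\le\gamma+2\beta\le2\gamma$ for all $i$ and $d\in D_i$. Hence $|\Pi_iu_i'|\le\chi$ and $u_i'\cdot u_i\ge-\chi$. Since $(u_i'\cdot u_i)^2=1-|\Pi_iu_i'|^2$ and $\chi\le1/16$, it follows that $u_i'\cdot u_i\ge1-\chi^2$. So $|u_i'-u_i|\le2\chi$. Now pass from $u_i'\cdot\pi(z,h)$ to $u_i\cdot\pi(z,h)$, then to $u_i\cdot\mu$, to $F_i(u)$, and to $F_i(u')$. This gives

$$\operatorname{err}(z,u')\le\epsilon/8+\beta+\epsilon/8+\epsilon/8<\epsilon/2,$$

as claimed.

**Step 4: blocks of play.** An *option* is a pair $(i,d)$ with $d\in D_i$, and $i$ is its *owner*. Number the options $o=1,\dots,P$. Fix $p,y\in X$ that differ in every coordinate. For large $B$, with $R=\lceil\sqrt B\rceil$, there are words $W^0,\dots,W^P\in X^B$ with three properties.

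- (W1) $W^0$ begins with $y^P$. The word $W^o$ begins with $y^{o-1}$ followed by $(p_i,y_{-i})$, where $i$ owns $o$.
- (W2) Every word ends with $p^Ry$ and contains $R$ consecutive $p$'s nowhere else.
- (W3) The empirical distributions of $W^0$ and $W^o$ are within $\beta/2$, in $\ell^1$, of $\mu$ and $\mu+\kappa d$ respectively, where $o=(i,d)$. The owner's average payoff is strictly lower on $W^o$ than on $W^0$.

To construct them, fill the first $P$ positions as in (W1), padding with $y$. Fill the last $R+2$ positions with $yp^Ry$, and every $R$th position in between with $y$. This uses a vanishing fraction of the positions. Fill the rest to approximate $\mu$ in $W^0$, and $\mu+\kappa d-\beta'u_i$ in $W^o$, for a small $\beta'>0$.

A *prefix* means a proper, possibly empty, initial segment of one of these words. Its *continuation* is $W^0$ if it is an initial segment of $W^0$, and otherwise the unique $W^o$ that it begins.

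For a given player $i$, let $g$ be his average payoff on $W^0$. For a string $w$, let $S(w)$ be the sum of $u_i(x)-g$ over its letters. Each term lies in $[-2,2]$. We have $S(W^0)=0$, and $S(W^o)<0$ if $i$ owns $o$.

**Step 5: a revealing approximate equilibrium.** Take $\beta$ as in Step 3, and also smaller than every $\sigma_i/4$ and every $u_i\cdot\mu-\underline v_i$. Then $e=g-\underline v_i$ is positive for each player. Choose $T$ with $Te\ge2B$ for all of them.

Consider an automaton whose states are the prefixes and the pairs $(j,\nu)$ with $1\le\nu\le T$.

- At a prefix it prescribes the next letter of the continuation, and appends the profile actually played. If the result is a prefix, that is the next state. If it is a complete word, the next state is the empty prefix. Otherwise the next state is $(j,T)$, where $j$ is the lowest-numbered deviator.
- At $(j,\nu)$ the others minmax $j$, who plays $p_j$. The next state is $(j,\nu-1)$, with $(j,0)$ read as the empty prefix.
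- One rule overrides these transitions. Player $j$ *signals* when he has played $y_j$ in each of the last $L$ periods. If anybody signals, the next state is $(j,T)$ for the lowest-numbered such $j$.

Define the memory-$m$ profile $z$ as follows. Run the automaton from the empty prefix through the last $m$ periods, counting only signals that lie wholly within them. Each player follows the resulting prescription with probability $1-\zeta$. With probability $\zeta$ he *trembles* and plays uniformly.

*Faults.* Consider the $m$ periods following any history, and call a player *honest* if he trembles in this way. We assume at least one is honest. Let $t^*$ be the first time an honest player completes a signal lying wholly within these periods, or $m$ if none does. Then $\mathrm Et^*\le L(|X|/\zeta)^L$. That signal remains in memory through period $m$. So after $t^*$, the state $\omega_t$ used by $z$ obeys the automaton's transitions.

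Call period $t$ *faulty* if $t\le t^*$, or if an honest player trembles or signals in it. The expected fraction of faulty periods is at most

$$\psi=\frac{L(|X|/\zeta)^L}{m}+n\zeta+n(1-\zeta/2)^L.$$

By choosing $\zeta$ and then $L$, we can make $\psi$ as small as we like for all large $m$.

*The profile is revealing.* Under $z$, any stretch without faults consists of complete copies of $W^0$, apart from at most $2B+T$ periods. Suppose instead that the owner of $o$ changes his prescribed action at the prefix $y^{o-1}$ to $p_i$, keeping his trembles. Then the same is true with $W^o$. By (W3), $z$ is $\beta$-revealing when $\psi$ is small and $m$ is large. Thus $z\in Z$.

*Deviations gain little.* Let $i$ play arbitrarily against $z_{-i}$, and count only his opponents as honest. Define a potential $V$ on states:

- $V(w)=-S(w)$ if the continuation of $w$ is $W^0$ or one of $i$'s options;
- $V(i,\nu)=-\nu e$;
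- $V=2B+2\nu$ at any other state, where $\nu$ periods remain in the current word or punishment.

Suppose the opponents follow the prescription at $\omega$, and their signals are ignored. Then, whatever $i$ does, the profile $x$ played and the next state $\omega'$ satisfy

$$\mathrm E\,[u_i(x)-g+V(\omega')-V(\omega)]\le0.\tag{3}$$

At states of the first kind, moving to a longer prefix gives zero, completing a word $W$ gives $S(W)\le0$, and moving to $(i,T)$ gives at most $2B-Te\le0$. At the second kind, $\mathrm Eu_i(x)-g\le-e$ and $V$ rises by at most $e$. At the third kind, $V$ falls by at least 2.

In each period, compare the actual value of $u_i(x_t)-g+V(\omega_{t+1})-V(\omega_t)$ with the bracket in (3), computed from the opponents' actions before trembles. Both are bounded in terms of $B$ and $T$, and they agree unless the period is faulty. Summing over the $m$ periods gives

$$u_i\cdot\pi((a_i,z_{-i}),h)\le g+C'(\psi+1/m)\le u_i\cdot\mu+\beta\tag{4}$$

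for small $\psi$ and large $m$, where $C'$ depends only on $B$ and $T$.

**Step 6: conclusion.** Within a stretch of $m$ periods, the normalized discount weights are each at least $\rho^m/m$. They are therefore within $2(1-\rho^m)$ of uniform in $\ell^1$. Splitting the future into such stretches gives, for every profile $a$,

$$\min_{h'}u_i\cdot\pi(a,h')-2(1-\rho^m)\le U_i(a\mid h)\le\max_{h'}u_i\cdot\pi(a,h')+2(1-\rho^m).\tag{5}$$

Let $\sigma_i\le\gamma/4$ for all $i$, take $m$ as in Step 5, and take $\rho$ so that $4(1-\rho^m)<\min_i\sigma_i/2$. By (4) and (5),

$$\ell_i(z)\le2\beta+4(1-\rho^m)<\sigma_i.$$

For $\eta<\zeta/|X|$, the profile $z$ is thus a rest point in $Z$. By Lemma 1, the state is settled at least $1-\epsilon$ of the time, with the stated uniformity over revision rules.

In a settled state, let $a$ be the response profile and $z'\in Z$ player 1's null. All nulls are within $\tau$ of $a$. For small $\tau$, uniform continuity gives $\ell_i(a),\ell_i(z')\le2\sigma_i$, and payoffs under $a$ and $z'$ differ by at most $\epsilon/4$. By (5),

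$$\operatorname{gain}(z',u)\le2\max_i\sigma_i+4(1-\rho^m)\le\gamma.$$

The definition of $Z$ now forces $\operatorname{err}(z',u)<\epsilon/2$. Using (5) once more, $|U_i(a\mid h)-F_i(u)|\le\epsilon$ for all $i$ and $h$. ∎

**Proof of Theorem 2.** Again take $u\in\mathcal G_0$ and $\epsilon\le1$. By compactness, the inequality in the theorem holds with a margin that is uniform over $\mathcal G_0$. Mix a distribution yielding $F(u)$ with a small fixed weight on the uniform distribution. This gives $\mu$ satisfying (2), with $\kappa$ independent of $u$, and with $u_i\cdot\mu>\max_{x_i}u_i(x_i,p_{-i})$ for all $i$.

Define $\gamma$ and $Z$ as in Step 2. Take the words of Step 4 for this $p$. Choose $\beta$ as in Step 3, and so small that

$$e=g-\max_{x_i}u_i(x_i,p_{-i})>0$$

for each player. We use $p$ as a common punishment, as Fudenberg and Maskin (1986) use mutual minmaxing.

**Step 1: a pure profile.** Call a history *live* if it ends with $p^Ryw$ for a prefix $w$, and *dead* otherwise. The prefix is unique: if there were two, the longer would contain $p^Ry$, contrary to (W2).

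Fix $T>B$. At a live history, $z$ prescribes the next letter of the continuation of $w$. At a dead history, it prescribes $y$ if the last $T$ profiles were all $p$, and $p$ otherwise. This profile has memory $m$ for all large $m$.

From any history, play under $z$ begins repeating $W^0$ within $B+T+1$ periods. If the owner of $o$ always takes his option, play likewise begins repeating $W^o$. So for large $m$, $z$ is $\beta$-revealing and lies in $Z$.

**Step 2: the profile is a strict equilibrium.** At a live history, any unilateral deviation other than taking an option leads to a dead history ending in at most $B$ copies of $p$. Indeed, it does not extend the prefix. Nor can it complete $p^Ry$, since by (W2) that is possible only where $y$ is prescribed. At a dead history, a unilateral deviation produces a profile that is neither $p$ nor $y$. The history stays dead, and the count of $p$'s returns to zero.

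Suppose play consists of a finite string $w$ followed by $W^0$ forever. As $\rho\to1$, the quantity $(U_i-g)/(1-\rho)$ converges to $S(w)$ plus a number independent of $w$. In these units, the limiting gain from a one-shot deviation is as follows.

| Deviation | Limiting gain |
|---|---|
| Taking option $o$ | $S(W^o)<0$ |
| Any other, at a live history | at most $2B+4-(T-B)e$ |
| At a dead history ending in exactly $\nu<T$ copies of $p$ | at most $-(\nu+1)e$ |
| At a dead history where $y$ is prescribed | at most $2-Te$ |

Fix $T$ so large that all these are negative. For $\rho$ near one, every one-shot deviation from $z$ then strictly loses. The same holds for the profile $z^+$ built with $T+1$ in place of $T$. Fix $m$ large enough for both, and then such a $\rho$ with $4(1-\rho^m)\le\gamma/2$.

**Step 3: a rest point.** By continuity there are $\Delta>0$ and a closed ball $\mathcal N\subset Z$ around $z$ with the following property. Against the opponents' part of any profile in $\mathcal N$, every one-shot deviation from $z_i$ loses at least $\Delta$. Then $z_i$ is optimal against such a model. A response with loss at most $\sigma_i$ departs from it with probability at most $\sigma_i/\Delta$ after each history.

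For small $\sigma_i$, the map $a\mapsto(A_i(a_{-i}))_i$ therefore sends $\mathcal N$ into itself, whichever smoothed best response functions are used. Brouwer's theorem gives a rest point in $Z$.

Likewise, $A_i(z_{-i})$ is close to $z_i$ and $A_i(z^+_{-i})$ is close to $z_i^+$. After a history ending in exactly $T$ copies of $p$, the response $z_i$ plays $y_i$ while $z_i^+$ plays $p_i$. So no $A_i$ is constant, and Lemma 1 applies. With $\sigma_i\le\gamma/4$, the argument for settled states at the end of the proof of Theorem 1 shows that play is $\epsilon$-close to $F$. ∎
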